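\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\qed{\hfill $\diamond$\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On Exact Synchronization of Leaky Feedback Quantizers\\ Driven by Stationary Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
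\maketitle

\begin{abstract}
We study feedback quantizers with a compact state space and finitely many thresholds. Such a quantizer is \emph{leaky} if its state, when driven by a fixed bit stream, forgets its initial value exponentially fast; DPCM with a stable predictor is the basic example. The encoder generates its own bit stream through a discontinuous loop, and it need not forget its initial state. We determine which real stationary Gaussian sources make every leaky encoder do so. The bit streams from all initial states coincide after an almost surely finite time, for every leaky quantizer, if and only if the source has unbounded sample paths. This time has an exponential tail, for every leaky quantizer, if and only if the spectral measure has a nonzero absolutely continuous part. Hence every nonconstant ergodic Gaussian source, band-limited or not, leads to a unique stationary regime. Asymptotic mean stationarity of the input--output process is shown for all Gaussian sources with infinite spectral support, and for stationary sources with finite variance and finite differential entropy rate. It can fail for an i.i.d.\ source with a density. We apply the results to predictive coding, adaptive quantization with leak, and quantized control of stable plants.
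\end{abstract}

\section{Introduction}

Let $X=\{X_k, k\in\Z\}$ be a stationary source with values in $\R^J$, and let it drive the recursion
\begin{equation}\label{sys}
U_k^j=1_{\{X_k^j\ge\tau_j(S_k)\}},\quad 1\le j\le J,\qquad S_{k+1}=F_{U_k}(S_k).
\end{equation}
The state $S_k$ lies in a compact metric space $\bS$ and the output $U_k$ lies in $\bU=\{0,1\}^J$. The thresholds $\tau_j:\bS\to\R$ are Lipschitz, and the maps $F_u:\bS\to\bS$ are continuous. A real-valued source is fed to all $J$ comparators, so that $X_k^1=\dots=X_k^J$. The simplest example is the leaky $\Delta$-modulator
\begin{equation}\label{dm}
S_{k+1}=\alpha\big(S_k+\Delta\sgn(X_k-S_k)\big),\qquad |S_k|\le\frac{\alpha\Delta}{1-\alpha},
\end{equation}
where $0<\alpha<1$, $\Delta>0$ and $\sgn(0)=1$.

The performance of such a system is measured by limits of the form
\begin{equation}\label{avg}
\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}f(\theta^kX,U_{[k,\infty)},S_k),
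\end{equation}
where $\theta$ is the left shift and an interval in a subscript denotes a segment of a sequence. We call $f(x,u,s)$ \emph{admissible} if it is measurable, continuous in $s$, and bounded in modulus by a function $g(x)$ with $E[g(X)]<\infty$. Two questions, which go back to Gersho \cite{Gersho} and Kieffer \cite{Kieffer} and are the starting point of Y\"uksel \cite{Yuksel}, are whether (\ref{avg}) exists and whether it depends on $S_0$.

For a word $w=w_0\cdots w_{n-1}$ over $\bU$, put $|w|=n$ and $F_w=F_{w_{n-1}}\circ\dots\circ F_{w_0}$. The following assumption is in force throughout.

\begin{assumption}\label{leak}
The quantizer is \emph{leaky}: there are $C<\infty$ and $\lambda\in(0,1)$ such that $\diam F_w(\bS)\le C\lambda^{|w|}$ for all words $w$.
\end{assumption}

This is the usual design requirement that a decoder recover from a transmission error. It does not control two encoders, since these may produce different words. Let $W(x)\subset\bU^{\Z_+}$ be the set of outputs $U_{[0,\infty)}$ produced by the input $x$ as $S_0$ ranges over $\bS$. Define the \emph{synchronization time}
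\[
T(x)=\inf\{n\ge0:\text{ all members of }W(x)\text{ agree on }[n,\infty)\}.
\]
Our main result, Theorem \ref{main}, is the following classification of real stationary Gaussian sources.
\begin{itemize}
\item[(i)] $T(X)<\infty$ almost surely for every leaky quantizer if and only if $\sup_k|X_k|=\infty$ almost surely.
\item[(ii)] $T(X)$ has an exponential tail for every leaky quantizer if and only if the spectral measure of $X$ has a nonzero absolutely continuous part.
\end{itemize}
In case (i) the recursion has exactly one stationary solution, and (\ref{avg}) exists and is the same for all initial states. Case (i) contains every nonconstant ergodic Gaussian source. Case (ii) contains the ideal band-limited sources and the usual long-memory sources. The sufficiency statements hold uniformly when an arbitrary deterministic signal is added to $X$. Thus a Gaussian dither with a spectral density, however weak and however narrow its band, synchronizes a leaky quantizer exponentially fast on every input.

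Without synchronization, we show that there are finitely many steady states and that $(X,U)$ is asymptotically mean stationary (AMS) in the sense of \cite{GK}. This holds for Gaussian sources whose spectral measure has infinite support, and for real sources with finite variance and finite differential entropy rate (Theorem \ref{ams}). Having a density is not enough, even for an i.i.d.\ source (Theorem \ref{counter}).

The closest earlier results are the following. Gersho \cite{Gersho} proved convergence to a unique stationary distribution for (\ref{dm}) with inputs that have a finite-dimensional Markov representation. Kieffer \cite{Kieffer} obtained almost sure convergence of time averages for a class of schemes that includes linear DPCM and some adaptive versions, and Kieffer and Dunham \cite{KD} treated countable state spaces. The convergence statement in Theorem \ref{ams} overlaps with \cite{Kieffer}, and we claim no priority for it in the case of sources with conditional densities. Y\"uksel \cite{Yuksel} regards $(X_{(-\infty,k]},S_k)$ as a Markov chain, following Hairer \cite{Hairer}. For discontinuous loops, his existence and uniqueness theorems require the law of the next sample given the infinite past to be regular and to put little mass near the discontinuities. For a band-limited source this law is a point mass. His criterion for the AMS property also does not apply to (\ref{dm}) in general; see Remark \ref{setwise}. Hairer's uniqueness criteria concern continuous update maps and exclude band-limited spectra.

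Related models appear in the study of binary time series. When the loop has finite memory, a run of large inputs resets it exactly, and uniqueness follows for general ergodic inputs \cite[Proposition 6]{DT}. Such a run is a renovating event in the sense of \cite{BF}. Loops with infinite memory are treated in \cite{Truquet} by means of independent innovations. For deterministic piecewise contractions, asymptotic periodicity has been proved for typical parameters in several settings \cite{NPR,GP,JL}. From \cite{NPR,GP} we take the idea of playing a subexponential count of itineraries against exponential contraction. In our setting the quantizer is arbitrary and fixed. To our knowledge, (i) and (ii) are new even for (\ref{dm}) with a band-limited source.

The proofs never predict a Gaussian source from its past. Instead we vary one Gaussian coordinate, which moves the whole sample path, and show that few output words are compatible with a small move. This bounds the probability that nearby trajectories are separated by a threshold, uniformly over added signals. We then write the source as a sum of two independent copies. One copy saturates the quantizer and brings all trajectories close together; the other keeps them from separating again. The exponential rate needs a version of the first estimate for many separations at once.

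Section \ref{sec2} shows that only finitely many outputs are possible. Section \ref{sec3} deduces asymptotic mean stationarity and proves the classification. Applications are in Section \ref{sec4}, and the Appendix states the facts on Gaussian sequences that we use.

\section{Stochastic stability of leaky feedback quantizers}\label{sec2}

Logarithms are to base 2, and $\binom{n}{\le a}=\sum_{0\le i\le a}\binom ni$. The letter $z$ always denotes a deterministic sequence in $\R^J$. Positive constants $C,c$ may change from line to line, but they never depend on $n$ or $z$.

Let $I_w^j$ be the smallest closed interval containing $\tau_j(F_w(\bS))$. By Assumption \ref{leak} there is $C_0\ge1$ such that
\[
\text{the length of }I_w^j\text{ is at most }\epsilon_{|w|},\qquad\text{where }\epsilon_n:=C_0\lambda^n .
\]
Put $\kappa=\log(1/\lambda)$, and fix an integer $r$ with $2^J\lambda^r\le1/2$.

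Let $W_n(x)$ be the set of prefixes of length $n$ of members of $W(x)$. It depends only on $x_{[0,n)}$. The set of $x_{[0,n)}$ for which $w\in W_n(x)$ is a projection of a $\sigma$-compact subset of $\R^{nJ}\times\bS$, so it is Borel. Define the \emph{branching set}
\[
B_n=\{x:\ x_n^j\in I_w^j\text{ for some }j\text{ and some }w\in W_n(x)\}.
\]
If $x\notin B_n$, every word of $W_n(x)$ has exactly one extension in $W_{n+1}(x)$. Therefore
\begin{equation}\label{freeze}
x\notin B_n\text{ for all }n\ge\ell\quad\Longrightarrow\quad |W(x)|=|W_\ell(x)|<\infty .
\end{equation}

\subsection{Counting output words}

Fix integers $m\ge r$ and $L\ge0$. Call $y\in(\R^J)^m$ \emph{bad} if there are $v\in\bU^L$, $w\in\bU^m$ and $j$ such that
\begin{equation}\label{tie}
\dist\big(y_k^j,\,I^j_{vw_{[0,k)}}\big)\le\epsilon_L
\end{equation}
for at least $r$ values of $k\in[0,m)$. The intervals $[im,(i+1)m)$ are called blocks. Let $b_n(x)$ be the number of blocks contained in $[0,n)$ on which $x$ is bad.

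\begin{lemma}\label{rare}
Let $Y$ be a random element of $(\R^J)^m$ such that each $Y^j$ has a density on $\R^m$. Then $P(Y\text{ is bad})\to0$ as $L\to\infty$. If in addition each $Y^j$ is Gaussian, then $\sup_zP(z_{[0,m)}+Y\text{ is bad})\le C2^{-L}$, with $C$ independent of $L$.
\end{lemma}

\pf Fix $j$ and a set of $r$ times. If (\ref{tie}) holds at these times for some $v,w$, then the corresponding $r$ entries of $y^j$ lie in a fixed union of $2^{J(L+m)}$ boxes, each of volume at most $(3\epsilon_L)^r$. The union has volume at most $2^{Jm}(3C_0)^r2^{-L}$. There are $J\binom mr$ choices of $j$ and the times. Each of the relevant marginals of $Y$ has a density, which is bounded in the Gaussian case. \qed

\begin{lemma}\label{count}
Fix $x$, $n$ and an integer $\nu\ge0$. Consider all $x'$ such that $\max_j|x_k'^j-x_k^j|\le\epsilon_L$ for all but at most $\nu$ times $k\in[0,n)$. The union of the sets $W_n(x')$ has at most
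\[
\binom n{\le\nu}\,2^{J(L+2m+m\,b_n(x)+m\nu+rn/m)}
\]
elements.
\end{lemma}

\pf Fix the set of exceptional times. Call a block usable if it is contained in $[L,n)$, contains no exceptional time, and $x$ is not bad on it. At most $L+2m+mb_n(x)+m\nu$ times in $[0,n)$ lie outside the usable blocks, and at these we allow all $2^J$ symbols.

Consider a usable block, and let $y$ be the restriction of $x$ to it. Suppose the earlier output is given, and let $v$ be its last $L$ symbols. Reveal the bits $w_k^j$ of the output on the block one by one, in order of time. When $w_k^j$ is revealed, the interval $I^j_{vw_{[0,k)}}$ is already known, and it contains the actual threshold. If (\ref{tie}) fails, then $y_k^j$ and the corresponding entry of $x'$ lie strictly on the same side of this interval, so the bit is forced. Since $y$ is not bad, the binary tree of possibilities has fewer than $Jr$ branching vertices along each branch. It thus has at most $2^{Jr}$ leaves. There are at most $n/m$ usable blocks. \qed

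\subsection{Finitely many outputs with a Gaussian source}

\begin{theorem}\label{gauss}
Let $G$ be a centered stationary Gaussian sequence in $\R^J$, and suppose that the spectral measure of each coordinate has infinite support. Then
\[
\sup_zP(z+G\in B_n)\le Ce^{-cn}.
\]
\end{theorem}

\pf A nonzero trigonometric polynomial has finitely many zeros on the circle. Hence $G^j_{[0,m)}$ has a nonsingular covariance matrix for all $j$ and $m$. Fix $m\ge r$ with $Jr/m\le\kappa/4$, and take
\[
L=\Big\lfloor\frac{\kappa n}{4(J+\kappa)}\Big\rfloor .
\]
By Lemma \ref{rare}, $P(b_n(z+G)>0)\le Cn2^{-L}$, which is exponentially small. It remains to bound, for each $j$, the probability that $x=z+G$ satisfies
\begin{equation}\label{event}
b_n(x)=0,\qquad x_n^j\in I_w^j\ \text{ for some }w\in W_n(x).
\end{equation}

Let $\sigma_i^2=\Var G_0^i$, $\sigma=\max_i\sigma_i$ and $\zeta=G_n^j/\sigma_j$. Write $G=G^\perp+\zeta h$, where $h_k^i=E[\zeta G_k^i]$. Then $G^\perp$ is independent of $\zeta$, all entries of $h$ have modulus at most $\sigma$, and $h_n^j=\sigma_j$. Condition on $G^\perp$, and put $x(t)=z+G^\perp+th$.

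Cut $\R$ into cells at the integer multiples of $\epsilon_L/\sigma$. Suppose a cell contains a point $t_0$ with $b_n(x(t_0))=0$; other cells do not contribute to (\ref{event}). Apply Lemma \ref{count} to $x(t_0)$ with $\nu=0$. As $t$ ranges over the cell, the sets $W_n(x(t))$ together contain at most $2^{J(L+2m)+\kappa n/4}$ words. For each word $w$, the condition $x(t)_n^j\in I_w^j$ confines $t$ to an interval of length at most $\epsilon_n/\sigma_j$.

The suprema of the standard normal density over the cells sum to at most $1+\sigma/\epsilon_L$. So the conditional probability of (\ref{event}) is at most
\[
\Big(1+\frac\sigma{\epsilon_L}\Big)\,2^{J(L+2m)+\kappa n/4}\,\frac{\epsilon_n}{\sigma_j}
\le C\,2^{(J+\kappa)L-3\kappa n/4}\le C\,2^{-\kappa n/2}.
\]
This bound depends on neither $z$ nor $G^\perp$. \qed

\subsection{Finitely many outputs under an entropy condition}

\begin{assumption}\label{ent}
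$X$ is stationary, each $X_0^j$ has a conditional density $p_j(\cdot\,|X_{(-\infty,0)})$, and $E[\log^+p_j(X_0^j|X_{(-\infty,0)})]<\infty$.
\end{assumption}

For a real source with finite variance, this says that the differential entropy rate $h(X_0|X_{(-\infty,0)})$ is finite.

\begin{theorem}\label{entthm}
Under Assumption \ref{ent}, almost surely $X\in B_n$ for only finitely many $n$.
\end{theorem}

\pf By the ergodic theorem for $\theta^m$, the ratio $mb_n(X)/n$ converges almost surely to a random variable with mean $P(X_{[0,m)}\text{ is bad})$. Lemma \ref{count} gives
\[
E\Big[\limsup_n\frac1n\log|W_n(X)|\Big]\le J\Big(P(X_{[0,m)}\text{ is bad})+\frac rm\Big).
\]
Each $X^j_{[0,m)}$ has a density, by successive conditioning. Let $L\to\infty$, using Lemma \ref{rare}, and then let $m\to\infty$. We obtain $\log|W_n(X)|=o(n)$ almost surely. Stationarity and integrability also give $\log^+p_j(X_n^j|X_{(-\infty,n)})=o(n)$ almost surely.

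Since $W_n(X)$ is determined by $X_{(-\infty,n)}$, conditioning on this past shows that
\[
P\Big(X_n^j\in\bigcup_{w\in W_n(X)}I_w^j,\ \ |W_n(X)|\le2^{\kappa n/3},\ \ p_j(X_n^j|X_{(-\infty,n)})\le2^{\kappa n/3}\Big)\le C_02^{-\kappa n/3}.
\]
The last two conditions hold for all large $n$, so the Borel--Cantelli lemma completes the proof. \qed

\section{Asymptotic mean stationarity and ergodicity}\label{sec3}

\subsection{Steady states and asymptotic mean stationarity}

Let $\cA(x)$ be the set of two-sided sequences $(u_k,s_k)_{k\in\Z}$ that solve (\ref{sys}) with input $x$. A \emph{stationary solution} is a stationary process $(X,U,S)$ that solves (\ref{sys}) and whose first component has the law of the source. A one-sided process is AMS if the Ces\`aro means of the laws of its shifts converge setwise to a probability measure \cite{GK}.

\begin{assumption}\label{fin}
$X$ is stationary, and almost surely $X\in B_n$ for only finitely many $n$.
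\end{assumption}

This holds under Assumption \ref{ent}. It also holds if $X=Z+G$, where $G$ is as in Theorem \ref{gauss} and $Z$ is any stationary sequence independent of $G$: condition on $Z$ and use the Borel--Cantelli lemma.

\begin{theorem}\label{ams}
Under Assumption \ref{fin} the following hold.
\begin{itemize}
\item[(i)] Almost surely, $\cA(X)$ is finite and nonempty, and for every initial state there is $(u,s)\in\cA(X)$ with $U_k=u_k$ for all large $k$ and $\dist(S_k,s_k)=O(\lambda^k)$.
\item[(ii)] A stationary solution exists. If $X$ is ergodic, there are only finitely many laws of ergodic stationary solutions.
\item[(iii)] For each admissible $f$, almost surely the limit (\ref{avg}) exists for all initial states. The process $(X_k,U_k)_{k\ge0}$ is AMS for every random initial state, which may depend on $X$.
\item[(iv)] Suppose also that $T(X)<\infty$ almost surely. Then $\cA(X)$ has a single element $(U^*,S^*)$, and $(U_k^*,S_k^*)$ is a time-invariant measurable function of $X_{(-\infty,k]}$. This is the only stationary solution, and it is ergodic if $X$ is. For every initial state, $U_k=U_k^*$ for $k\ge T(X)$, and (\ref{avg}) does not depend on the initial state. For all measurable sets $E$,
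\[
\big|P((X,U)_{[n,\infty)}\in E)-P((X,U^*)_{[0,\infty)}\in E)\big|\le P(T(X)>n).
\]
\end{itemize}
\end{theorem}

The constant-cardinality argument below is a standard one for random dynamical systems; compare \cite{LeJan}.

\medskip
\pf (i) Assumption \ref{fin} implies $P(X\in B_n)\to0$. Using (\ref{freeze}) and stationarity, we may therefore restrict to a shift-invariant set of inputs of full measure on which $W(x)$ is finite and
\begin{equation}\label{notie}
\text{for every }k\in\Z\text{ there is }n\text{ with }\theta^{k-n}x\notin B_n .
\end{equation}
Let $A_n(x)=\theta^nW(\theta^{-n}x)$. This is the set of outputs on $[0,\infty)$ of trajectories started at time $-n$. These sets are finite, nonempty and decreasing, so they equal some $A(x)$ for large $n$. All of them are measurable in $x$, being determined by the sets $W_l(\theta^ix)$.

We have $\theta A(x)=A(\theta x)$. Thus $N(x)=|A(x)|$ satisfies $N(\theta x)\le N(x)$, and stationarity forces equality almost surely. After discarding an invariant null set, $\theta:A(x)\to A(\theta x)$ is a bijection. Each element of $A(x)$ then extends uniquely to a sequence $u\in\bU^\Z$ with $u_{[k,\infty)}\in A(\theta^kx)$ for all $k$.

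Given such a $u$, let $s_k$ be the single point in the decreasing intersection of compact sets $\bigcap_nF_{u_{[k-n,k)}}(\bS)$. Then $s_{k+1}=F_{u_k}(s_k)$. Take $n$ from (\ref{notie}), and put $w=u_{[k-n,k)}\in W_n(\theta^{k-n}x)$. All states in $F_w(\bS)$ give the same output on the input $x_k$. One of them gives $u_k$, hence so does $s_k$. Thus $(u,s)\in\cA(x)$. Conversely, every element of $\cA(x)$ has $u_{[k,\infty)}\in A(\theta^kx)$ and $s_k\in\bigcap_nF_{u_{[k-n,k)}}(\bS)$. So $|\cA(x)|=N(x)$.

The events $\{\theta^nW(X)=A(\theta^nX)\}$ increase with $n$. By stationarity, their probabilities equal $P(A_n(X)=A(X))$, which tends to one. Hence every output eventually agrees with the output of an element of $\cA(X)$. Assumption \ref{leak} gives the estimate on the states.

(ii) Define $\bar P$ by drawing $x$ from the source and then $(u,s)$ uniformly from $\cA(x)$. This law is shift-invariant, and the law of any stationary solution is absolutely continuous with respect to it. If $X$ is ergodic, then $N$ is constant. An invariant set of positive $\bar P$-measure then meets almost every fibre, so its measure is at least $1/N$. Distinct ergodic laws are carried by disjoint invariant sets, so there are at most $N$ of them.

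(iii) By the ergodic theorem for $\bar P$, for almost every $x$ the averages of $f$ converge along every element of $\cA(x)$. The same is true for
\[
\omega_\delta(x,u,s)=\sup\{|f(x,u,s')-f(x,u,s)|:\dist(s',s)<\delta\},\qquad\delta=1,\tfrac12,\tfrac13,\dots
\]
The limits for $\omega_\delta$ are conditional expectations of $\omega_\delta$, so they decrease to zero with $\delta$. By (i), the averages of $f$ along any trajectory therefore have the same limit as along an element of $\cA(x)$.

Now let $f$ be the indicator of a set of input--output sequences. Dominated convergence shows that the Ces\`aro means of the shifted laws converge setwise. The limit is a probability measure by the Vitali--Hahn--Saks theorem.

(iv) For $n\ge T(X)$ the set $\theta^nW(X)$, which contains $A(\theta^nX)$, is a singleton. So $N=1$. The symbol $U_k^*$ is the limit, as $n\to\infty$, of the output at time $k$ of the trajectory started from a fixed state at time $k-n$. Also, $S_k^*$ is determined by $U^*_{(-\infty,k)}$. This gives causality, and shows that the solution is a factor of $X$. The remaining claims follow from $U^*_{[0,\infty)}\in W(X)$ and the proof of (iii). \qed

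\begin{remark}\label{setwise}
\rm Continuity of $f$ in $s$ cannot be dropped. In (\ref{dm}), take $S_0=0$ and $\alpha$ transcendental. Then $S_k$ has the form $\Delta\sum_{i=1}^k\pm\alpha^i$, and its value determines $k$. Any binary sequence can thus be written as $1_E(S_k)$ for a countable set $E$. So $(X,S)$ is not AMS, whatever the source. Criteria which yield the AMS property of the state process, such as the one in \cite{Yuksel}, cannot apply here.
\end{remark}

\subsection{Failure of asymptotic mean stationarity}

The logarithmic moment in Assumption \ref{ent} cannot be replaced by any lower power. The mechanism is the alternation of heavy-tailed sojourns familiar from renewal theory.

\begin{theorem}\label{counter}
There are a one-bit leaky quantizer, an initial state, and a bounded i.i.d.\ source with density $p$, such that $E[(\log^+p(X_0))^a]<\infty$ for all $a\in(0,1)$ and, almost surely,
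\[
\liminf_n\frac1n\sum_{k<n}U_k=0,\qquad\limsup_n\frac1n\sum_{k<n}U_k=1 .
\]
In particular, $(X,U)$ is not AMS.
\end{theorem}

\pf Take $\bS=[-1,1]$, $\tau(s)=-s$, $F_u(s)=(s+2u-1)/2$ and $S_0=0$. Let $X_0$ be symmetric on $(-1,1)$, with
\[
P(X_0<-1+t)=\Phi(t):=\frac1{2\log(2/t)},\qquad0<t\le1 .
\]
Since $\Phi'(t)\le1/t$, we have $\log^+p(X_0)\le\log(2/(1-|X_0|))$. The right side exceeds $y\ge1$ with probability $1/y$. This gives the moment claim.

Each maximal run of ones starts from a state in $[-1,0]$. After $i\ge1$ ones, the state $s$ satisfies $2^{-i}\le1-s\le2^{1-i}$. The run then ends with conditional probability $\Phi(1-s)\in[\frac1{2i+2},\frac1{2i}]$. Runs of zeros behave symmetrically. Let $t_l$ be the first time of the $l$th run and $\rho_l$ its length. Multiplying the continuation probabilities gives
\[
cn^{-1/2}\le P(\rho_l>n\,|\,X_{[0,t_l]})\le Cn^{-1/2},\qquad n\ge1 .
\]
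For every integer $M\ge1$ it follows that
\[
P(t_l>Ml^2)\le\frac1{Ml^2}\sum_{i<l}E[\min(\rho_i,Ml^2)]\le CM^{-1/2}.
\]
Hence $P(t_l/l^2\to\infty)=0$. The terms of a convergent series with positive decreasing terms are $o(1/l)$. Therefore $\sum_{l\ge2}t_l^{-1/2}=\infty$ almost surely, and by monotonicity both the even and the odd subseries diverge.

By L\'evy's conditional Borel--Cantelli lemma, for every $M$ we have $\rho_l>Mt_l$ for infinitely many even $l$ and infinitely many odd $l$. This gives the two limits. An AMS process satisfies the pointwise ergodic theorem for bounded functions \cite{GK}, so $(X,U)$ is not AMS. \qed

\subsection{Synchronization and ergodicity}

Say that $x$ has an \emph{$(\ell,M)$-run at $k$} if $|x^j_{k+i}|>M$ for all $j$ and all $0\le i<\ell$. The next lemma does not assume ergodicity.

\begin{lemma}\label{runs}
Let $H$ be a centered stationary Gaussian sequence in $\R^J$, each coordinate of which is almost surely unbounded. For all $\ell\ge2$ and $M>0$,
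\[
\lim_{t\to\infty}\ \sup_zP\big(z+H\text{ has no }(\ell,M)\text{-run at any }k\in[0,t]\big)=0 .
\]
\end{lemma}

\pf (i) \emph{Each coordinate $Y$ of $H$ is almost surely unbounded on any given set $E\subset\Z_+$ of positive density.}

Suppose not. By Theorem \ref{A1}(i), $\sup_E|Y|$ is integrable. Stationarity gives, for $a,b,a',b'\in E$,
\[
\Var(Y_{a-b}-Y_{a'-b'})\le2\Var(Y_a-Y_{a'})+2\Var(Y_b-Y_{b'}).
\]
Let $Y'$ be an independent copy of $Y$, and apply Theorem \ref{A1}(ii) to the families $Y_{a-b}$ and $\sqrt2(Y_a+Y'_b)$. It follows that $Y$, and likewise $-Y$, is almost surely bounded above on $E-E$.

Since $E$ has positive density, a maximal family of disjoint translates $E+t_i$ is finite. Every translate $E+t$ meets one of them, so the finitely many sets $t_i+(E-E)$ cover $\Z$. By stationarity $Y$ is bounded on each of these sets, a contradiction.

(ii) Enumerate the pairs $(i,j)$ with $0\le i<\ell$, $1\le j\le J$ as $(i_\alpha,j_\alpha)$, $1\le\alpha\le q=\ell J$. Take independent copies $H^{(1)},\dots,H^{(q)}$ of $H$ and a level $M'>0$. Set $E_0=\Z_+$ and
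\[
E_\alpha=\big\{k\in E_{\alpha-1}:\ \big|(H^{(\alpha)})^{j_\alpha}_{k+i_\alpha}\big|>M'\big\}.
\]
We claim that every $E_\alpha$ almost surely has positive density. If $E_{\alpha-1}$ does, then (i) and independence show that $E_\alpha$ is almost surely nonempty. The indicator sequence of $E_\alpha$ is stationary. Its density therefore exists, and for each $k\ge0$ it equals the conditional probability of $\{k\in E_\alpha\}$ given the invariant $\sigma$-field. On the event that the density is zero, $E_\alpha$ is thus almost surely empty. This event must be null, which proves the claim. Let $t^*=\min E_q<\infty$.

(iii) Let $a$ be uniform on the unit sphere of $\R^q$ and independent of the copies. Then $\tilde H=\sum_\alpha a_\alpha H^{(\alpha)}$ has the law of $H$. Condition on the copies. Each of the $q$ entries $(z+\tilde H)^j_{t^*+i}$ has the form $y+\langle a,v\rangle$, with $y$ and $v$ fixed and $|v|>M'$. The probability in the lemma is therefore at most
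\[
P(t^*>t)+q\sup_{y\in\R}P(|a_1-y|\le M/M').
\]
This bound does not involve $z$. Since $q\ge2$, the law of $a_1$ has no atoms. Let $t\to\infty$ and then $M'\to\infty$. \qed

\begin{theorem}\label{sync}
Let $G$ be a centered stationary Gaussian sequence in $\R^J$, each coordinate of which is almost surely unbounded. Then
\[
\lim_{t\to\infty}\sup_zP(T(z+G)>t)=0 .
\]
All conclusions of Theorem \ref{ams} hold for $X=Z+G$, for any stationary $Z$ independent of $G$.
\end{theorem}

\pf A stationary sequence with finitely supported spectral measure is a finite sum of sinusoids, hence bounded. So $G$ satisfies the hypothesis of Theorem \ref{gauss}.

Realize $G$ as $H+H'$, where $H$ and $H'$ are independent copies of $G/\sqrt2$. Put $R=\max_{j,s}|\tau_j(s)|$, and let $\delta>0$. Using Theorem \ref{gauss}, choose $\ell\ge2$ and then $M$ so that
\[
\sum_{n\ge\ell}\sup_zP(z+H'\in B_n)\le\delta,\qquad
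P\Big(\max_{0\le i<\ell,\ j}|H_i'^j|>M-R\Big)\le\delta .
\]
By Lemma \ref{runs}, for $t$ large and all $z$, with probability at least $1-\delta$ the sequence $z+H$ has an $(\ell,M)$-run at some $k\in[0,t]$.

Condition on such an $H$, and fix the first such $k$. The sequence $\theta^k(z+H)$ is now deterministic, and $\theta^kH'$ has the law of $H'$. So, with conditional probability at least $1-2\delta$, the input $x=z+H+H'$ has an $(\ell,R)$-run at $k$ and satisfies $\theta^kx\notin B_n$ for all $n\ge\ell$. During an $(\ell,R)$-run the output does not depend on the state. By (\ref{freeze}),
\[
|W(\theta^kx)|=|W_\ell(\theta^kx)|=1,
\]
and so $T(x)\le k\le t$. Thus $P(T(z+G)>t)\le3\delta$. The last statement follows by conditioning on $Z$. \qed

\subsection{Exponential synchronization}

\begin{theorem}\label{expo}
Let $G$ be a centered stationary Gaussian sequence in $\R^J$, and suppose that the spectral measure of each coordinate has a nonzero absolutely continuous part. Then
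\[
\sup_zP(T(z+G)>n)\le Ce^{-cn}.
\]
\end{theorem}

Successive attempts to synchronize are not independent, and each attempt depends on the entire future. We therefore argue differently. Two trajectories that still disagree at time $n$ must, with very high probability, have agreed over long stretches. Each stretch ends with an input very close to a threshold, and we bound the probability that all of these coincidences occur.

\medskip
\pf (i) \emph{Reduction to a bounded spectral density.} Let $\varphi$ be the density of the absolutely continuous part of the matrix spectral measure of $G$. We can realize $G$ as a sum of two independent stationary Gaussian sequences, the first with spectral density $\varphi1_{\{\operatorname{tr}\varphi\le K'\}}$. For $K'$ large, all coordinates of the first summand have positive variance. Condition on the second summand and absorb it into $z$. We may thus assume that $G$ has a spectral density and that, for some $K,\sigma_*>0$ and all finitely supported arrays $a$,
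\begin{equation}\label{bdd}
\Var G_0^j\ge\sigma_*^2,\qquad\Var\Big(\sum_{k,j}a_k^jG_k^j\Big)\le K\sum_{k,j}(a_k^j)^2 .
\end{equation}
By duality, every square-integrable random variable $\zeta$ satisfies
\begin{equation}\label{bessel}
\sum_{k,j}\big(E[\zeta G_k^j]\big)^2\le K\,E[\zeta^2].
\end{equation}
Each coordinate of $G$ has a spectral density, so it is ergodic and hence unbounded. Theorem \ref{sync} therefore applies. Write $x=z+G$ and $\eta=\sigma_*^2/(2K)$. Call a sequence of events \emph{negligible} if its probabilities are at most $Ce^{-cn}$, uniformly in $z$.

(ii) \emph{Bad blocks and disagreements are sparse.} Choose $m\ge r$ and $\beta>0$ with
\[
J(r/m+2\beta)\le\kappa\eta/8 .
\]
By Lemma \ref{rare}, fix $L$ so that each block is bad with probability at most $\beta$, for all $z$. By Lemma \ref{decouple}, the event $\{b_n(x)>2\beta n/m\}$ is negligible.

Let $D$ be the set of times at which two members of $W(x)$ differ. We claim that $\{|D\cap[0,n]|>\delta n\}$ is negligible for each fixed $\delta\in(0,1/2)$. By Theorem \ref{sync}, choose an integer $t\ge1$ with $\sup_zP(T(z+G)>t)\le\delta/8$, and then an integer $m'\ge4t/\delta$. Call the interval $[im',(i+1)m')$ slow if two words of $W_{m'}(\theta^{im'}x)$ differ at a position $\ge t$. This event depends only on the input in the interval, and has probability at most $\delta/8$. An interval that is not slow contains at most $t$ points of $D$.

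Let $N=\lceil(n+1)/m'\rceil$. By Lemma \ref{decouple}, outside a negligible event at most $\delta N/4$ of the first $N$ intervals are slow. In that case, for $n\ge m'$,
\[
|D\cap[0,n]|\le\delta Nm'/4+Nt\le\delta Nm'/2\le\delta n .
\]
This proves the claim. Since $P(T(x)>n)\le\sum_{k\ge n}P(k\in D)$, it now suffices to find one $\delta\in(0,1/2)$ for which the event
\begin{equation}\label{rest}
n\in D,\qquad|D\cap[0,n]|\le\delta n,\qquad b_n(x)\le2\beta n/m
\end{equation}
is negligible. The constants $m,\beta,L$ are already fixed and do not depend on $\delta$.

(iii) \emph{Patterns of disagreement.} On (\ref{rest}), take $u,u'\in W(x)$ with $u_n\ne u_n'$. Let $t_1<\dots<t_d=n$ be the times in $[0,n]$ at which they differ, and let $j_i$ be a coordinate in which they differ at $t_i$. Put $t_0=-1$ and $g_i=t_i-t_{i-1}-1$. Then
\[
d\le\delta n,\qquad\sum_ig_i=n+1-d\ge n/2 .
\]
At time $t_i$ both states lie in $F_w(\bS)$, where $w=u_{(t_{i-1},t_i)}$ has length $g_i$. The input lies between their two $j_i$th thresholds. Hence
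\begin{equation}\label{hits}
x^{j_i}_{t_i}\in I^{j_i}_{u_{(t_{i-1},t_i)}},\qquad1\le i\le d .
\end{equation}
Call the set $\{(t_i,j_i)\}$ the pattern. There are at most $\binom{J(n+1)}{\le\delta n}$ patterns. Fix one. We bound the probability that $b_n(x)\le2\beta n/m$ and that (\ref{hits}) holds for some word $u_{[0,n)}\in W_n(x)$.

(iv) \emph{Selecting well-conditioned samples.} The variables $V_i=G^{j_i}_{t_i}$ may be almost linearly dependent. We pass to a subfamily by an elementary weighted argument, in the spirit of restricted invertibility \cite{BT}. Examine the $V_i$ in order of decreasing $g_i$. Select $V_i$ if its squared $L^2$-distance from the span of those already selected is at least $\sigma_*^2/2$.

Suppose that $l$ variables have been examined and $d_l$ selected, and let $\Pi$ be the orthogonal projection onto the span of the selected ones. Every examined variable satisfies $\|\Pi V_i\|^2\ge\sigma_*^2/2$, whether it was selected or not. Applying (\ref{bessel}) to an orthonormal basis of the span gives $\sum_i\|\Pi V_i\|^2\le Kd_l$. Thus $d_l\ge\eta l$ for every $l$. Let $g_{(1)}\ge\dots\ge g_{(d)}$ be the ordered gaps, and $g_{(d+1)}=0$. Summation by parts gives
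\begin{equation}\label{weight}
\sum_{i\text{ selected}}g_i=\sum_{l=1}^dd_l\,(g_{(l)}-g_{(l+1)})\ge\eta\sum_{i=1}^dg_i\ge\eta n/2 .
\end{equation}

Let $q=d_d\le\delta n$. Gram--Schmidt orthonormalization, in the order of selection, writes the vector of selected variables as $\Gamma\zeta$. Here $\zeta$ is standard normal in $\R^q$, and $\Gamma$ is triangular with $|\det\Gamma|\ge(\sigma_*/\sqrt2)^q$. Decompose
\[
G=G^\perp+\Lambda\zeta,\qquad(\Lambda y)_k^j=E[\langle y,\zeta\rangle G_k^j].
\]
Then $G^\perp$ is independent of $\zeta$, and $\|\Lambda y\|_{\ell^2}^2\le K|y|^2$ by (\ref{bessel}).

(v) \emph{The volume estimate.} Condition on $G^\perp$, put $x(y)=z+G^\perp+\Lambda y$, and divide $\R^q$ into the unit cubes of the integer lattice. For $y,y'$ in one cube, $\|x(y)-x(y')\|_{\ell^2}^2\le K\delta n$. So these inputs differ by more than $\epsilon_L$ at no more than $\nu=\lfloor K\delta n/\epsilon_L^2\rfloor$ times.

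Only cubes that contain a point $y_0$ with $b_n(x(y_0))\le2\beta n/m$ contribute. For such a cube, Lemma \ref{count} applied to $x(y_0)$ shows that the sets $W_n(x(y))$ together contain at most
\[
\binom n{\le\nu}2^{J(L+2m+m\nu)+\kappa\eta n/8}
\]
words. For each word, the conditions (\ref{hits}) with $i$ selected confine $\Gamma y$ to a box with sides at most $C_0\lambda^{g_i}$. By (\ref{weight}), they confine $y$ to a set of volume at most $(\sqrt2C_0/\sigma_*)^q\,2^{-\kappa\eta n/2}$. The suprema of the standard normal density over the cubes sum to at most $2^q$.

Put $C_1=\max(1,2\sqrt2C_0/\sigma_*)$. Summing over words, cubes and patterns, the probability of (\ref{rest}) is at most
\[
2^{J(L+2m)}\left[\binom{J(n+1)}{\le\delta n}\binom n{\le\nu}C_1^{\delta n}\,2^{Jm\nu}\right]2^{-3\kappa\eta n/8}.
\]
By the entropy bound for binomial sums, the exponential growth rate of the bracket tends to zero with $\delta$. Choose $\delta$ so that the bracket is at most $C2^{\kappa\eta n/8}$. Then (\ref{rest}) is negligible. \qed

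\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{main}
Let $X$ be a real stationary Gaussian sequence.
\begin{itemize}
\item[(i)] $T(X)<\infty$ almost surely for every leaky quantizer if and only if $\sup_k|X_k|=\infty$ almost surely.
\item[(ii)] Every leaky quantizer admits constants $C,c>0$ with $P(T(X)>n)\le Ce^{-cn}$ if and only if the spectral measure of $X$ has a nonzero absolutely continuous part.
\end{itemize}
If either condition on the source fails, the corresponding conclusion fails for the $\Delta$-modulator (\ref{dm}), for every $\alpha\in(0,1)$ and all sufficiently large $\Delta$.
\end{theorem}

\pf Sufficiency follows from Theorems \ref{sync} and \ref{expo}, with all coordinates of $G$ equal to $X-E[X_0]$ and with $z$ constant.

For necessity, consider (\ref{dm}) and put $b=\alpha\Delta/(1+\alpha)$. An input in $(-b,b)$ sends the state $b$ to $-b$ and the state $-b$ to $b$, with opposite outputs. Comparing the trajectories from $b$ and $-b$ gives
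\begin{equation}\label{idle}
P(T(X)>n)\ge P\Big(\max_{0\le k\le n}|X_k|<b\Big).
\end{equation}
If $X$ is bounded with positive probability, then for large $\Delta$ the right side stays bounded away from zero, and $P(T(X)=\infty)>0$. If the spectral measure is purely singular, take $\Delta$ so large that $b>|E[X_0]|$. By Theorem \ref{ball}, the right side of (\ref{idle}) is then $e^{-o(n)}$. \qed

All three regimes occur. A finite sum of sinusoids is bounded. A Gaussian sequence with a nonzero singular continuous spectral measure is ergodic, so it synchronizes every leaky quantizer, but not always exponentially fast. A flat spectrum on a band gives exponential synchronization.

\section{Applications}\label{sec4}

\subsection{Predictive quantization}

Let $Y$ be an $\R^d$-valued source, and consider
\begin{equation}\label{dpcm}
S_{k+1}=\sA S_k+\sB\,Q(Y_k-\sC S_k),\qquad\hat Y_k=\sC S_k+Q(Y_k-\sC S_k).
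\end{equation}
The state is finite-dimensional, and the matrix $\sA$ has spectral radius less than one. The quantizer is $Q(y)=q_u$, where $u^j=1_{\{\langle a_j,y\rangle\ge b_j\}}$ for $1\le j\le J$. This covers scalar DPCM with a stable synthesis filter of any order, as well as predictive vector quantization with finitely many polyhedral cells.

\begin{theorem}\label{app1}
Let $Y$ be stationary, ergodic and Gaussian, with $\Var\langle a_j,Y_0\rangle>0$ for all $j$. Then (\ref{dpcm}) has a unique stationary solution $(U^*,S^*)$, and it is ergodic. Almost surely, for every initial state, $U_k=U_k^*$ for all large $k$ and
\[
\lim_{n\to\infty}\frac1n\sum_{k<n}|Y_k-\hat Y_k|^2=E\big[|Y_0-\hat Y_0^*|^2\big].
\]
If $Y$ has a spectral density, then for each bounded set of initial states, the time after which all outputs agree with $U^*$ has an exponential tail.
\end{theorem}

\pf Put $X_k^j=\langle a_j,Y_k\rangle$, $\tau_j(s)=b_j+\langle a_j,\sC s\rangle$ and $F_u(s)=\sA s+\sB q_u$, with $q_u=0$ for patterns $u$ that never occur. Use a norm in which $\|\sA\|<1$. Every sufficiently large closed ball about the origin is invariant under all $F_u$ and satisfies Assumption \ref{leak}. A stationary solution lies in each such ball, because $\sA^nS_{k-n}\to0$ in probability and hence $S_k=\sum_{i\ge0}\sA^i\sB q_{U_{k-1-i}}$.

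Each $X^j$ is ergodic and Gaussian with positive variance, hence unbounded. Apply Theorems \ref{sync} and \ref{expo} to an increasing sequence of balls that exhausts the state space. The solution is a factor of $Y$, so $(Y,U^*,S^*)$ is ergodic. The limit of the distortion follows from the ergodic theorem, since $\hat Y_k-\hat Y_k^*\to0$. \qed

\subsection{Adaptive quantization with leak}

Let $Y$ be real. Combine a stable predictor with the step-size rule of Goodman and Wilkinson \cite{GW}, which is the leaky form of the Goodman--Gersho quantizer \cite{GG}:
\begin{equation}\label{adpcm}
U_k^j=1_{\{Y_k-\sC S_k\ge b_j\Delta_k\}},\qquad S_{k+1}=\sA S_k+\Delta_k\sB q_{U_k},\qquad\Delta_{k+1}=\Delta_k^\gamma M_{U_k}.
\end{equation}
Here $0<\gamma<1$ and $\hat Y_k=\sC S_k+\Delta_kq_{U_k}$. The multipliers $M_u>0$ are arbitrary. In particular, we impose no arithmetic condition of the kind used for $\gamma=1$ in \cite{GG,Yuksel}.

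\begin{theorem}
Let $Y$ be a real, nonconstant, stationary ergodic Gaussian sequence. The conclusions of Theorem \ref{app1} hold for (\ref{adpcm}), with state $(\log\Delta_k,S_k)$.
\end{theorem}

\pf The variable $\log\Delta_k$ follows an affine recursion with slope $\gamma$, so all large symmetric intervals are invariant for it. Given such an interval, all large balls are invariant for $S_k$. The thresholds $\sC s+b_j\Delta$ are Lipschitz on the product.

Two trajectories in the product that are driven by the same word satisfy $|\Delta_k-\Delta_k'|\le C\gamma^k$. Hence $\|S_k-S_k'\|\le C(k+1)\max(\gamma,\|\sA\|)^k$, and Assumption \ref{leak} holds. A stationary solution lies in the product, by the series argument above applied first to $\log\Delta_k$ and then to $S_k$. The rest of the proof of Theorem \ref{app1} is unchanged. \qed

\subsection{Quantized control of a stable plant with coloured noise}

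With $\sA$, $\sB$ and $Q$ as in (\ref{dpcm}), consider the closed loop
\begin{equation}\label{plant}
\xi_{k+1}=\sA\xi_k+\sB\,Q(\xi_k)+V_k,
\end{equation}
where the disturbance $V$ is stationary, ergodic and Gaussian. Let $Y_k=\sum_{i\ge0}\sA^iV_{k-1-i}$ be the uncontrolled stationary response. No small-gain condition is placed on $\sB Q$, so without noise the loop may have several limit cycles.

\begin{theorem}
Suppose $\Var\langle a_j,Y_0\rangle>0$ for all $j$. Then (\ref{plant}) has a unique solution $\xi^*$ that is jointly stationary with $V$, and it is ergodic. Almost surely, for every $\xi_0$, we have $Q(\xi_k)=Q(\xi_k^*)$ for all large $k$, and $\xi_k-\xi_k^*\to0$ exponentially fast.
\end{theorem}

\pf The difference $S_k=\xi_k-Y_k$ satisfies (\ref{dpcm}) with $\sC=-I$, and $Y$ is stationary, ergodic and Gaussian. The initial state $\xi_0-Y_0$ depends on the noise. This is allowed, because Theorem \ref{app1} holds for all initial states simultaneously. \qed

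\section{Conclusion}

For leaky feedback quantizers, a real Gaussian source erases the initial state of every encoder exactly when its paths are unbounded. It does so exponentially fast exactly when its spectrum has an absolutely continuous part. Mixing and unpredictability of the source are not required. The proofs use the exponential leak throughout, so they do not cover ideal integrators or open-loop unstable plants. Extending the classification to such loops, and finding the true exponent in Theorem \ref{expo}, are left open here.

\appendix
\section{Facts on Gaussian sequences}

\begin{theorem}\label{A1}
Let $Y$ and $Y'$ be centered Gaussian families with the same countable index set.
\begin{itemize}
\item[(i)] {\rm\cite{LS}} If $P(\sup_a|Y_a|<\infty)>0$, then $E[\sup_a|Y_a|]<\infty$.
\item[(ii)] {\rm(Sudakov--Fernique; see \cite[Theorem 2.2.3]{AT})} If $\Var(Y_a-Y_b)\le\Var(Y_a'-Y_b')$ for all $a,b$, then $E[\sup_aY_a]\le E[\sup_aY_a']$.
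\end{itemize}
\end{theorem}

\begin{theorem}\label{ball}{\rm\cite[Theorem 2 and Remark 7]{FFM}}
Let $Y$ be a real centered stationary Gaussian sequence with purely singular spectral measure. Then, for every $b>0$,
\[
\lim_{n\to\infty}\frac1n\log P\Big(\max_{0\le k\le n}|Y_k|<b\Big)=0 .
\]
\end{theorem}

\begin{theorem}\label{holder}{\rm\cite[Theorem 1(i)]{CDP}}
Let $Y_1,\dots,Y_N$ be centered, jointly Gaussian vectors with covariance matrices $\Sigma_1,\dots,\Sigma_N$. Suppose that their joint covariance matrix is at most $p\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$, where $p\ge1$. Then, for nonnegative measurable $f_i$,
\[
E\Big[\prod_if_i(Y_i)\Big]\le\prod_i\big(E[f_i(Y_i)^p]\big)^{1/p}.
\]
\end{theorem}

We use the last inequality in the following form.

\begin{lemma}\label{decouple}
Let $G$ be a centered stationary Gaussian sequence satisfying (\ref{bdd}), and let $m\ge1$. There is $p\ge1$ with the following property. If each event $E_i$ is determined by $G_{[im,(i+1)m)}$ and has probability at most $\beta$, then
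\[
P\Big(\sum_{i=0}^{N-1}1_{E_i}>2\beta N\Big)\le e^{-\beta N/(4p)}.
\]
\end{lemma}

\pf Let $Y_i=G_{[im,(i+1)m)}$, with covariance matrix $\Sigma$. Let $\varsigma$ be the smallest nonzero eigenvalue of $\Sigma$, let $\Pi$ be the orthogonal projection onto its range, and put $p=K/\varsigma\ge1$. Since $Y_i=\Pi Y_i$ almost surely, (\ref{bdd}) gives
\[
\Var\Big(\sum_i\langle a_i,Y_i\rangle\Big)\le K\sum_i|\Pi a_i|^2\le p\sum_i\langle a_i,\Sigma a_i\rangle .
\]
By Theorem \ref{holder},
\[
E\Big[\exp\Big(\frac1p\sum_i1_{E_i}\Big)\Big]\le\big(1+(e-1)\beta\big)^{N/p}\le e^{(e-1)\beta N/p}.
\]
Markov's inequality and $3-e>1/4$ complete the proof. \qed

\end{document}
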